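# How much training data must a training-free generator read? Sharp rates for manifold data in high-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertia diffusion model of Lyu, Nguyen, Qian and Tong beats memorization on manifold data without any training, but it reads all $n$ training points to generate one sample. We determine how far this cost can be reduced. Consider any sampler that has no preprocessing and reads $m$ training points per output on average. For a $C^s$ density on an unknown $C^\beta$ manifold of dimension $d\ge3$, with $\beta\geq 2$ and $s\le\beta-1$, the best possible Wasserstein-1 error has order
$$
n^{-\frac{s+1}{2s+d}}+n^{-\frac1d}m^{-\frac{(\beta-1)(d-2)}{d^2}}+\mathbf 1_{\{s>1\}}\big(n^{2(d+s+1)}m^{(d-2)(s-1)}\big)^{-\frac1{d^2+4d+4s}} .
$$
This holds for all $1\le m\le n$, with no logarithmic gap and with constants independent of the ambient dimension. In particular, any polynomial gain over memorization requires polynomially many reads. The key step of the lower bound shows that an accurate sampler must often return a near-copy of a point it has read.

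## 1 Introduction

A generative model receives i.i.d. points $X=(X_1,\dots,X_n)$ from an unknown distribution $p_0$ on $\mathbb R^D$ and produces synthetic points. Its quality is measured by the Wasserstein distance $W_1(\hat p,p_0)$, where $\hat p$ is the law of an output given $X$. Suppose $p_0$ lives on a manifold of dimension $d\ge3$. Returning a random training point then gives an error of order $n^{-1/d}$. This is the memorization rate, and it is what a diffusion model run with the exact empirical score achieves.

Lyu, Nguyen, Qian and Tong [1] showed that no training is needed to do better. Their inertia diffusion model (IDM) stops the empirical diffusion early and applies one denoising step. Its output is distributed as
$$
F(X_I+\sigma\xi),\qquad F(z)=\frac{\sum_i e^{-|z-X_i|^2/2\sigma^2}X_i}{\sum_i e^{-|z-X_i|^2/2\sigma^2}},\tag{1}
$$
where $I$ is a uniform index and $\xi\sim\mathcal N(0,I_D)$. For a $C^2$ density on a $C^2$ manifold they obtain the error $\widetilde O(n^{-2/(d+4)})$, uniformly in $D$. This beats memorization when $d\ge5$.

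### 1.1 Training-free sampling and the cost of reading

As [1] points out, avoiding training has a price: formula (1) passes over the whole data set for every output. Memorization reads a single point. We ask what is possible between these extremes.

A *sampler* is a randomized procedure with access to the array $X$. At each step it either reads one entry, whose index may depend on its random seed and on the values read so far, or it stops and returns a point $Y\in\mathbb R^D$. Computation is free, but nothing is stored between runs. We write $\mathcal R$ for the set of indices read and $\tau=|\mathcal R|$. The sampler has *budget* $m$ if $\mathbb E\tau\le m$ for every $p_0$ in the model.

This definition includes IDM with mini-batch scores. It also includes any mixture of generative models that are each trained on a prescribed or random subset of $m$ points.

Different runs may read different entries, so $\hat p$ can depend on all $n$ points even when $m=1$. Minimax bounds for sample size $m$ therefore do not apply.

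### 1.2 Generalization under a reading budget

The simplest case of our result is the following.

**Theorem 1.1 (Informal).** *For Lipschitz densities on an unknown $C^2$ manifold of dimension $d\ge3$, the smallest worst-case error of a sampler with budget $m$ is*
$$
\mathbb E\,W_1(\hat p,p_0)\asymp n^{-\frac1d}m^{-\frac{d-2}{d^2}}+n^{-\frac2{d+2}},
$$
*uniformly in $D$. The same holds for $C^2$ densities, the setting of [1], as long as $m\le n^{d/(2d+2)}$.*

The experiments in [1] have $d=6$. In that dimension, order $n^{3/10}$ reads per sample are necessary and sufficient for the accuracy $n^{-1/5}$ proved there.

Theorem 2.4 gives the rate for general smoothness. It is attained by the following algorithm. Like IDM, it picks a training point, perturbs it, and maps the result back toward the manifold.

**Algorithm 1** (parameters $h\le r\le\delta$; details in Section 2.3).

1. Read $O(1)$ points, the same ones in every run, and build a coarse atlas.
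2. Read a random training point $x$.
3. Usually, move the chart coordinate of $x$ by a uniform step of length at most $h$. If $s>1$, then with probability of order $h^2/r^2$ instead read about $r^{-d}$ points and take a step of length at most $r$ that cancels the bias of the short steps.
4. Read about $\delta^{-d}$ points, fit a polynomial to the manifold near $x$, and use it to lift the new coordinate to $\mathbb R^D$.

### 1.3 Literature review

One line of work studies accuracy with unrestricted access to the data. The minimax rate $n^{-(s+1)/(2s+d)}$ is treated by Niles-Weed and Berthet [2] on the cube. Divol [3] attains it on unknown manifolds for $s\le\beta-1$, with constants free of $D$; see also [4]. Trained diffusion models approach this rate up to factors that depend on $D$ [5, 6]. All of these procedures process the entire data set.

A second line reduces the cost of closed-form scores, for example by nearest-neighbor search [7] or by selecting relevant subsets [8]. Coresets [9] compress the data after inspecting all of it. Xun and Price [10] prove lower bounds on the number of score queries, which is a different resource: one exact query to the empirical score reads all $n$ points. We do not know of an earlier lower bound on data reads for generation on manifolds.

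The closest work to our lower bound is by Bi et al. [11]. In a model with $M$ cells, they show that a generator incurs total variation bias if its output cell holds fewer than about $1+n/M$ observations on average. Lemma 4.1 is a continuous relative of this count. Their loss concerns the output law averaged over training sets, for which copying is unbiased. Our loss conditions on the training set, and our support is unknown. Sample amplification [12] is another related problem.

Several of our tools are borrowed. Lemma 4.1 uses the fingerprinting, or score attack, method from differential privacy [13, 14]. Local polynomial fitting of manifolds, and the difficulty of estimating tangent spaces, are studied by Aamari and Levrard [15]. Signed kernels for Wasserstein estimation appear in [3]. We simulate them with the Bernoulli factory of Huber [16] and the subtraction device of Nacu and Peres [17]. Applying an expensive correction only rarely is familiar from unbiased Monte Carlo [18].

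### 1.4 Our contribution

1. We find the optimal error, up to constants, for every budget and every $0<s\le\beta-1$ with $\beta\ge2$. Two new terms appear, one caused by the unknown geometry and one by the unknown density.
2. We show that accuracy forces near-copies of the points that were read (Proposition 2.1). This holds for all samplers, including adaptive ones.
3. We construct a sampler that matches the lower bound at every budget. It improves on the guarantee for IDM in both accuracy and number of reads, and it reaches the rate of [3] while reading a vanishing fraction of the data in each run.

Our sampler knows the model parameters, and its budget holds in expectation. The lower bounds also apply to deterministic caps. The pair $s=\beta=2$ lies outside the range $s\le\beta-1$, and for it we determine the rate only up to $m=n^{d/(2d+2)}$.

### 1.5 Notation and convention

Throughout, $d\ge3$, $D\ge d+1$, $\beta\ge2$, $0<s\le\beta$ and $1\le m\le n$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,s,\beta$ and the number $L$ below.

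The norm $\|f\|_{C^\gamma}$ is the largest of the sup norms of the derivatives of order at most $\lceil\gamma\rceil-1$ and the Hölder constant, with exponent $\gamma+1-\lceil\gamma\rceil$, of the top derivative. Derivatives are measured in operator norm. All our lower bound examples are $C^\infty$, so the convention at integer $\gamma$ does not affect the results.

## 2 Method and analysis

### 2.1 The model and three step lengths

We use a quantitative form of the manifold hypothesis, similar to those in [3, 15]. Fix $L$ sufficiently large in terms of $d,s,\beta$.

**Assumption 2.1.** The distribution $p_0$ satisfies the following.

1. It is supported on a compact connected $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ without boundary.
2. For each $x\in\mathcal M$ there is a map $g_x$ from the ball of radius $1/L$ in $T_x\mathcal M$ to the normal space, with $g_x(0)=0$, $\nabla g_x(0)=0$ and $\|g_x\|_{C^\beta}\le L$. The graph $\{x+u+g_x(u)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x,1/L)$.
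3. The density of $p_0$ with respect to volume is at least $1/L$, and it has $C^s$ norm at most $L$ in each of these graph coordinates.

It follows that $p_0(B(x,t))\asymp t^d$ for $x\in\mathcal M$ and $t\le1$. Hence $t$-separated subsets of $\mathcal M$ have $O(t^{-d})$ points, and $\operatorname{diam}\mathcal M\lesssim1$.

The *error* of a sampler is the supremum of $\mathbb EW_1(\hat p,p_0)$ over this class. Let $R(n,m)$ be the infimum of the error over samplers with budget $m$.

Smoothing the empirical measure at scale $h$ leaves sampling noise of size
$$
\mathcal E(h)=h\,(nh^d)^{-1/2},
$$
which decreases in $h$. Three effects limit how large $h$ can be.

- Smoothing creates a bias $h^{s+1}$.
- After $m$ reads, tangent spaces are known only to accuracy $m^{-(\beta-1)/d}$. A step of length $h$ leaves the manifold by $hm^{-(\beta-1)/d}$.
- For $s>1$, a positive kernel has bias $h^2$. Corrections at a scale $r$ reduce it to $h^2r^{s-1}$, at a cost of $h^2r^{-d-2}$ reads.

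Balancing each effect against $\mathcal E(h)$ gives three lengths. With $Q=d^2+4d+4s$ and $r_2=(n^2m^{d+2})^{-1/Q}$, they are
$$
h_0=n^{-\frac1{2s+d}},\qquad h_1=n^{-\frac1d}m^{\frac{2(\beta-1)}{d^2}},\qquad h_2=(mr_2^{d+2})^{1/2}.
$$
Put $\epsilon_i=\mathcal E(h_i)$. Direct calculation gives
$$
\epsilon_0=h_0^{s+1},\qquad \epsilon_1=h_1m^{-\frac{\beta-1}d},\qquad \epsilon_2=h_2^2r_2^{s-1}=mr_2^{d+s+1}.\tag{2}
$$
These are the three terms in the abstract. When $s\le1$ we set $h_2=\infty$ and $\epsilon_2=0$ instead.

At the budget $m_*=n^{d/(2s+d)}$ we have $\epsilon_2\le\epsilon_0$, and also $\epsilon_1\le\epsilon_0$ if $s\le\beta-1$.

### 2.2 Accuracy forces near-copies

The reasoning above supposes that the sampler perturbs a typical training point. A general sampler need not do so. It could, for example, search its reads for a tight cluster, where the tangent space is known much better. The next result limits all such strategies.

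**Proposition 2.1.** *There are constants $c,C>0$ with the following property. If a sampler has budget $m$ and error at most $\epsilon\le c\,m^{-\max(\beta,s+1)/d}$, then for some $p_0$ satisfying Assumption 2.1,*
$$
\mathbb P\Big(\min_{i\in\mathcal R}|Y-X_i|\le C\epsilon\,m^{\frac{\beta-1}d}\Big)\ge c .
$$

When $\epsilon\ll m^{-\beta/d}$, this radius is much smaller than $m^{-1/d}$, the typical distance from a fresh sample to $m$ given sample points. The proof is in Section 4.3.

Outputs that stay within $h$ of a read point inherit the noise $\mathcal E(h)$ of the full data set. This leads to the lower bound, which is proved in Section 4.4.

**Theorem 2.2.** *We have $R(n,m)\gtrsim\epsilon_0+\epsilon_2$. Moreover, there is $c_2>0$ such that if $mh_1^d\le c_2$, then*
$$
R(n,m)\gtrsim\min\{\epsilon_1,\;m^{-(s+1)/d}\}.
$$

### 2.3 Short steps with rare long corrections

We now specify Algorithm 1, assuming $s\le\beta-1$ and $n\ge4$. Split the indices into four blocks $J_1,\dots,J_4$ of size $\asymp n$, one for each step. If any step fails, the algorithm returns the point $x$ of Step 2, which is drawn uniformly from block $J_2$.

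**The atlas.** Step 1 produces at most $\bar a=O(1)$ open sets $\mathcal M_a\subset\mathcal M$ and affine 1-Lipschitz maps $\pi_a:\mathbb R^D\to\mathbb R^d$. Membership of a data point in $\mathcal M_a$ can be tested. For constants $r_0>0$ and $\bar q\ge1$ the following hold (Lemma 4.4).

- **(A1)** $\pi_a$ maps $\mathcal M_a$ bijectively onto $B(0,10r_0)$. Its inverse $\Psi_a$ is 2-Lipschitz, and $\|\nabla\Psi_a\|_{C^{\beta-1}}\lesssim1$.
- **(A2)** The image of $p_0|_{\mathcal M_a}$ under $\pi_a$ has a density $q_a$ with $1/L\le q_a\le\bar q$ and $\|q_a\|_{C^s}\lesssim1$.
- **(A3)** Every $x\in\mathcal M$ lies in some $\mathcal M_a$ with $|\pi_ax|\le2r_0$.

The sampler knows $\pi_a$, but not $\Psi_a$ or $q_a$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,2r_0)$ and is supported in $B(0,3r_0)$. Put $\bar\zeta(u)=\zeta(u/2)$. Normalizing the functions $\zeta(\pi_ax)\mathbf 1\{x\in\mathcal M_a\}$ gives a partition of unity $\chi_a(x)$.

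**The step.** Let $G$ be the uniform density on the unit ball of $\mathbb R^d$. Let $H$ be smooth and supported in $B(0,1/2)$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $G_t=t^{-d}G(\cdot/t)$, and similarly $H_t$. For $h\le r/2$, Taylor's formula and the symmetry of $G$ give
$$
|H_r-G_h*H_r|\le C_H(h/r)^2G_r.\tag{3}
$$
If $s>1$, put
$$
S=G_h+H_r-G_h*H_r,\qquad \eta=4LC_H(h/r)^2.
$$
If $s\le1$, put $S=G_h$ and $\eta=0$.

Step 3 selects a pair $(a,v)$, where $x\in\mathcal M_a$ and $v\in\mathbb R^d$. With $u_a=\pi_ax$, define
$$
e_x(a,v)=\chi_a(x)G_h(v-u_a),\qquad \ell_x(a,v)=\bar\zeta(u_a)\bar\zeta(v)G_r(v-u_a).
$$
For a family of functions $\varphi=(\varphi_a)$, let $\lambda_x[\varphi]=\sum_a\int\ell_x(a,v)\varphi_a(v)\,dv$ and
$$
k_x[\varphi](a,v)=(1-\eta\lambda_x[\varphi])\,\chi_a(x)S(v-u_a)+\eta\,\ell_x(a,v)\varphi_a(v).\tag{4}
$$
This kernel is affine in $\varphi$ and has total mass 1. Its first term has small bias but is signed. Its second term restores positivity, and for $\varphi=q$ it is reversible and adds no bias.

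To verify positivity, let $A=4\bar q\bar a$ and suppose $A\eta\le1$ and $r\le r_0$. For $s>1$ we can write $k_x[\varphi]=(1-A\eta)e_x+\eta\tilde k_x[\varphi]$, where
$$
\tilde k_x[\varphi]=(A-\lambda_x)e_x+\ell_x\varphi+\frac{1-\eta\lambda_x}{\eta}\chi_a(x)(H_r-G_h*H_r)(v-u_a)\tag{5}
$$
has mass $A$. Suppose $1/(2L)\le\varphi\le2\bar q$ on the support of $\ell_x$. Then $0\le\lambda_x\le A/2$. Also $\ell_x=G_r(v-u_a)$ whenever $\chi_a(x)>0$, so by (3) the last term of (5) is at most $\ell_x/(4L)$ in absolute value. Therefore
$$
\tilde k_x[\varphi]\ge(e_x+\ell_x)/(4L).\tag{6}
$$

With probability $1-A\eta$, Step 3 draws from $e_x$, which needs no reads. Otherwise it draws from $\tilde k_x[\hat q]/A$, where
$$
\hat q=\frac1{|J_3|}\sum_{i\in J_3}\varphi^i,\qquad \varphi^i_a(v)=H_r(v-\pi_aX_i)\mathbf 1\{X_i\in\mathcal M_a\}.
$$
Section 4.7 shows how to make this draw without computing $\hat q$. Step 4 then approximates $\Psi_a(v)$ as in Lemma 4.5.

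**Theorem 2.3.** *Let $s\le\beta-1$. There is $c_*>0$ such that, for $h\le c_*r$ and $r\le\delta\le c_*$, Algorithm 1 satisfies $\mathbb E\tau\lesssim\delta^{-d}+h^2r^{-d-2}$ and*
$$
\mathbb EW_1(\hat p,p_0)\lesssim\mathcal E(h)+h\delta^{\beta-1}+\mathcal B,\qquad 
\mathcal B=\begin{cases}h^{s+1},&s\le1,\\ h^2r^{s-1},&s>1.\end{cases}
$$

### 2.4 Conclusion

The upper and lower bounds match.

**Theorem 2.4.** *Let $d\ge3$, $\beta\ge2$ and $0<s\le\beta-1$. Uniformly over $1\le m\le n$ and $D\ge d+1$,*
$$
R(n,m)\asymp n^{-\frac{s+1}{2s+d}}+n^{-\frac1d}m^{-\frac{(\beta-1)(d-2)}{d^2}}+\mathbf 1_{\{s>1\}}\big(n^{2(d+s+1)}m^{(d-2)(s-1)}\big)^{-\frac1{d^2+4d+4s}} .
$$

**Corollary 2.5.** *Let $s=\beta=2$. For $1\le m\le n^{d/(2d+2)}$,*
$$
R(n,m)\asymp n^{-1/d}m^{-(d-2)/d^2}.
$$
*For every $d\ge5$, the error $O(n^{-2/(d+4)})$ is attainable with budget $n^{\frac{d(d-4)}{(d-2)(d+4)}}$. For $5\le d\le8$, a budget of this order is also necessary.*

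The last three statements are proved in Section 4.8.

## 3 A numerical example

We evaluate the formulas for $d=6$, the dimension of the $\mathrm{SO}(4)$ data in [1]. No simulation is involved. Write $m=n^t$ and $R(n,m)\asymp n^{-e(t)}$.

| $(s,\beta)$ | $e(t)$ | Changes of regime |
|---|---|---|
| $(1,2)$ | $\min\{\frac16+\frac t9,\ \frac14\}$ | $t=\frac34$ |
| $(2,2)$ | $\frac16+\frac t9$ for $t\le\frac37$ | not determined for $t>\frac37$ |
| $(2,3)$ | $\min\{\frac16+\frac{2t}9,\ \frac3{10}\}$ | $t=\frac35$ |
| $(2,4)$ | $\min\{\frac16+\frac t3,\ \frac{9+2t}{34},\ \frac3{10}\}$ | $t=\frac5{14},\ \frac35$ |

Memorization is the point $(t,e)=(0,\frac16)$, and the guarantee of [1] is the point $(1,\frac15)$. The last row shows that each of the three terms can dominate.

## 4 Proofs of the theoretical results

Sections 4.1–4.4 prove the lower bounds. In them we fix a sampler with budget $m$ and error at most $\epsilon$. Sections 4.5–4.7 analyze Algorithm 1.

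### 4.1 Reduction to graphs over a torus

Fix a smooth embedding $\iota$ of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ as a hypersurface in $\mathbb R^{d+1}\subset\mathbb R^D$, with unit normal $\nu$. For a small $t_0$, the map $\Theta(u,t)=\iota(u)+t\nu(u)$ is a diffeomorphism from $\mathbb T^d\times[-t_0,t_0]$ onto a closed tube. Our examples are
$$
X_i=\Theta(U_i,g(U_i)),\qquad U_i\ \text{i.i.d. with density } q \text{ on }\mathbb T^d .
$$

Let $1/\rho$ be an integer. Cut $\mathbb T^d$ into cubes of side $\rho$, indexed by $j$. Let $z_j(u)\in[-\frac12,\frac12)^d$ be the rescaled position of $u$ in cube $j$. Functions of $z_j(u)$ are understood to vanish outside that cube.

Fix a smooth radial $b:\mathbb R^d\to[0,1]$ with $b=1$ for $|z|\le\frac15$ and $b=0$ for $|z|\ge\frac25$. Let $\psi_l$ range over the products of $b$ with the monomials of degree at most 2. For a small constant $\kappa$, put
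$$
q\propto\exp\Big(\kappa\rho^s\sum_{j,l}\theta_{jl}\psi_l(z_j)\Big),\qquad 
g=\kappa\rho^\beta\sum_jb(2z_j)\big(\alpha_{j0}+\langle\alpha_j',z_j\rangle\big),\tag{7}
$$
where $\theta_{jl}\in[-1,1]$ and $\alpha_j=(\alpha_{j0},\alpha'_j)\in[-1,1]^{d+1}$.

Then $\frac12\le q\le2$, $\|q\|_{C^s}=O(1)$ and $\|g\|_{C^\beta}=O(\kappa)$. The Gram matrix of $u\mapsto\Theta(u,g(u))$ is a smooth function of $(u,g(u))$ plus $\nabla g\nabla g^\top$. The latter has $C^s$ norm $O(\rho^{2\beta-2-s})=O(1)$, since $s\le\beta\le2\beta-2$. These bounds do not involve $L$, so all the examples satisfy Assumption 2.1 when $L$ is large.

Let $\Theta(V,T)$ be a nearest point of the tube to the output $Y$. For every $x$ in the tube, $|\Theta(V,T)-x|\le2|Y-x|$. Since $\Theta^{-1}$ and $g$ are Lipschitz, every example satisfies
$$
\mathbb E|T-g(V)|\lesssim\epsilon,\qquad \mathbb E\,W_1\big(\operatorname{Law}(V\mid X),q\big)\lesssim\epsilon.\tag{8}
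$$

Each index is chosen before its value is seen. By induction on the number of reads, the unread $U_i$ are therefore i.i.d. with density $q$, given the seed and everything read. For the same reason, listing the points in order of reading, followed by the unread ones, gives an i.i.d. sequence. We write
$$
N_h=\#\{i\in\mathcal R:|U_i-V|\le h\},\qquad \Delta=\min_{i\in\mathcal R}|U_i-V|,
$$
with distances taken on the torus and $\min\emptyset=\infty$.

### 4.2 On average, one read point lies near the output

Make all parameters in (7) independent and random. Each $\alpha_j$ is uniform on $[-1,1]^{d+1}$. Each $\theta_{jl}$ has the law
$$
\tfrac12\operatorname{Unif}(-1,1)+\tfrac14\delta_{-1}+\tfrac14\delta_1 .
$$
The atoms will absorb the boundary terms of an integration by parts.

Let $I_j$ be the indicator that $\alpha_j\in[-\frac12,\frac12]^{d+1}$ and $|\theta_{jl}|<1$ for all $l$. Define
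$$
w=\sum_jI_j\,b(8z_j(V))\in[0,1],\qquad w_0=\mathbb E\sum_jI_j\int b(8z_j)\,q .
$$
Then $w_0\ge c_0$ for a constant $c_0>0$ independent of $\rho$. Below, $z$ without a subscript means $z_j$ for the cube that contains $V$.

**Lemma 4.1.** *Put $\omega=m\rho^d+\epsilon\rho^{-s-1}$. With expectations taken over the parameters as well,*
$$
\mathbb Ew=w_0+O(\omega),\qquad \mathbb E\Big[w\sum_{i\in\mathcal R}b(z(U_i))\Big]=w_0+O(\omega),
$$
$$
\mathbb E\Big[w\sum_{i\in\mathcal R}b(z(U_i))\,|z(U_i)-z(V)|^2\Big]=O(\omega).
$$

*Proof.* **Step 1: Bias.** Let $f$ be the product of $b(8\,\cdot)$ with a monomial of degree at most 2. Put $f_j=f(z_j)$ and
$$
B_j(\theta,\alpha)=\mathbb E_{\theta,\alpha}f_j(V)-\int f_jq .
$$
Every signed sum $\sum_j\pm f_j$ is $O(1/\rho)$-Lipschitz. By (8),
$$
\sum_j|B_j(\theta,\alpha)|\lesssim\epsilon/\rho\quad\text{for all }\theta,\alpha.\tag{9}
$$
Taking $f=b(8\,\cdot)$ gives the first claim.

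**Step 2: Differentiation.** Fix $l$, and write $\phi_j=\psi_l(z_j)$ and $\bar\phi_j=\int\phi_jq=O(\rho^d)$. Let $\partial_j$ denote $\partial/\partial\theta_{jl}$. Then $\partial_j\log q=\kappa\rho^s(\phi_j-\bar\phi_j)$. Differentiate the joint density of $U_1,\dots,U_n$. The unread points contribute zero in expectation, so
$$
\frac{\partial_jB_j}{\kappa\rho^s}=\mathbb E_{\theta,\alpha}\Big[f_j(V)\sum_{i\in\mathcal R}\phi_j(U_i)\Big]-\int f_j\phi_jq-\bar\phi_j\Big(\mathbb E_{\theta,\alpha}[\tau f_j(V)]-\int f_jq\Big).
$$
The $f_j$ have disjoint supports. Hence the absolute values of the last term sum over $j$ to $O(m\rho^d)$.

**Step 3: Averaging.** Integrating over $\theta_{jl}$ alone gives
$$
\big|\mathbb E[\mathbf 1\{|\theta_{jl}|<1\}\,\partial_jB_j]\big|=\tfrac14\big|B_j|_{\theta_{jl}=1}-B_j|_{\theta_{jl}=-1}\big|\le\mathbb E|B_j| .
$$
By (9), it follows that $|\mathbb E\sum_jI_j\partial_jB_j|\lesssim\epsilon/\rho$. Together with Step 2,
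$$
\mathbb E\sum_jI_jf_j(V)\sum_{i\in\mathcal R}\phi_j(U_i)=\mathbb E\sum_jI_j\int f_j\phi_jq+O(\omega).\tag{10}
$$
Taking both monomials equal to 1 gives the second claim, because $b(8z)b(z)=b(8z)$. For the third, expand $|z-z'|^2$ into products of monomials and apply (10) to each product. The main terms cancel, because $|z-z'|^2$ vanishes when $z=z'$. ∎

### 4.3 An isolated point does not reveal the tangent space

Let $N^*$ be the number of read points in the cube of $V$ with $|z(U_i)|<\frac15$.

**Lemma 4.2.** $\ \mathbb E\big[w\,\mathbf 1\{N^*\le1\}\min(\Delta,\rho)\big]\lesssim\epsilon\rho^{1-\beta}$.

*Proof.* Fix a cube $j$. Condition on the seed, on $\theta$, on $U_1,\dots,U_n$, and on the $\alpha_{j'}$ with $j'\ne j$. The vector $\alpha_j$ is still uniform, and the run is a function of it.

Only data points in the region $\{|z_j|<\frac15\}$ depend on $\alpha_j$. So the run does not depend on $\alpha_j$ until it first reads such a point. Let $z^*$ be the rescaled position of that point. If the run ends without reading one, let $z^*$ be any fixed vector of length $\frac15$.

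Slice $[-1,1]^{d+1}$ by the parallel hyperplanes $\alpha_{j0}+\langle\alpha_j',z^*\rangle=t$. The first data point read in the region is constant on each slice. Hence either all runs on a slice read a second point in the region, or none does. In the latter case the whole run is constant on the slice, and so are $V$, $T$ and $\Delta$.

A slice contributes to the part of the expectation where $V$ lies in cube $j$ only if it is of the latter kind, it meets $[-\frac12,\frac12]^{d+1}$, and $z=z_j(V)$ satisfies $|z|\le\frac1{20}$. Such a slice contains a $d$-dimensional ball of radius $\frac12$ and has volume $O(1)$. On it,
$$
g(V)=\kappa\rho^\beta\big(t+\langle\alpha_j',z-z^*\rangle\big).
$$
For every unit vector $e$, the vector $(-\langle e,z^*\rangle,e)$ is parallel to the slice and has length at most 2. So $g(V)$ is an affine function on the slice with slope at least $\frac12\kappa\rho^\beta|z-z^*|$. Since $T$ is constant, the average of $|T-g(V)|$ over the slice is $\gtrsim\rho^\beta|z-z^*|$.

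If a point was read at $z^*$, then $\rho|z-z^*|\ge\Delta$. Otherwise $|z-z^*|\ge\frac3{20}$. In both cases the average is $\gtrsim\rho^{\beta-1}\min(\Delta,\rho)$. Integrate over the slices, remove the conditioning, and sum over $j$. The events that $V$ lies in cube $j$ are disjoint, so (8) gives the claim. ∎

*Proof of Proposition 2.1.* We have
$$
\mathbf 1\{N^*\ge2\}\le N^*-1+\mathbf 1\{N^*=0\},\qquad N^*\le\sum_{i\in\mathcal R}b(z(U_i)).
$$
If $w>0$ and $N^*=0$, then $\Delta\ge3\rho/20$. Lemmas 4.1 and 4.2 therefore give
$$
\mathbb E[w\mathbf 1\{N^*\ge2\}]\lesssim\omega+\epsilon\rho^{-\beta}.
$$
For $h\le\rho$, Lemma 4.2 also gives $\mathbb E[w\mathbf 1\{N^*\le1,\Delta>h\}]\lesssim\epsilon\rho^{1-\beta}/h$. Subtracting both bounds from $\mathbb Ew$,
$$
\mathbb P(\Delta\le h)\ge c_0-C\big(m\rho^d+\epsilon\rho^{-s-1}+\epsilon\rho^{1-\beta}/h\big).
$$
First choose $\rho\asymp m^{-1/d}$ with $Cm\rho^d\le c_0/6$. Next put $h=C_1\epsilon m^{(\beta-1)/d}$, with $C_1$ so large that the last term contributes at most $c_0/6$. If $\epsilon\le c_1m^{-\max(\beta,s+1)/d}$ with $c_1$ small, then $h\le\rho$ and the middle term contributes at most $c_0/6$. Under this condition, some member of the family (7) satisfies
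$$
\mathbb P\big(\Delta\le C_1\epsilon m^{(\beta-1)/d}\big)\ge c_0/2.\tag{11}
$$
Finally,
$$
|Y-X_i|\lesssim\operatorname{dist}(Y,\mathcal M)+|T-g(V)|+|V-U_i| .
$$
The first two terms have mean $O(\epsilon)$, so Markov's inequality finishes the proof. ∎

### 4.4 Near-copies inherit the sampling noise

**Lemma 4.3.** *For every member of the family (7) and every $h\le1/16$,*
$$
\epsilon\ge\mathcal E(h)\Big(c\,\mathbb E\min\big\{N_h,\sqrt{nh^d}\big\}-Cmh^d\Big).
$$

*Proof.* Take a new grid of cubes of side $h'\in[4h,8h]$, with $1/h'$ an integer. Translate it uniformly at random, independently of everything else. Let $f(v)$ be the distance from $v$ to the boundary of its cube.

For cube $j$, let $\mu_j\asymp h^d$ be its $q$-mass and let $Z_j$ count all the points $U_1,\dots,U_n$ in it. Let $\Gamma_j(t)$ be $(t-n\mu_j)/\sqrt{n\mu_j}$, clipped to $[-3,3]$ and then centered to have mean zero under $\operatorname{Bin}(n,\mu_j)$. Define
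$$
\Lambda(v)=f(v)\Gamma_j(Z_j)\quad\text{for }v\text{ in cube }j.
$$
This function is 6-Lipschitz, depends only on the data and the grid, and satisfies $\mathbb E\int\Lambda q=0$. By (8), $\mathbb E\Lambda(V)\le C\epsilon$.

Now condition on the grid, the seed and everything read. Suppose $V$ lies in cube $j$, and that this cube contains $k$ read points. Then $Z_j=k+Z'$ with $Z'\sim\operatorname{Bin}(n-\tau,\mu_j)$. Add an independent $\operatorname{Bin}(\tau,\mu_j)$ variable to $Z'$ to obtain $Z\sim\operatorname{Bin}(n,\mu_j)$.

The function $\Gamma_j$ is nondecreasing and $(n\mu_j)^{-1/2}$-Lipschitz. By Chebyshev's inequality, $|Z-n\mu_j|\le2\sqrt{n\mu_j}$ with probability at least $\frac34$. Hence
$$
\mathbb E\Gamma_j(k+Z')\ge\mathbb E[\Gamma_j(k+Z)-\Gamma_j(Z)]-\frac{\tau\mu_j}{\sqrt{n\mu_j}}
\ge\frac{\frac34\min\{k,\sqrt{n\mu_j}\}-\tau\mu_j}{\sqrt{n\mu_j}} .
$$
We always have $f(V)\le4h$. With probability $2^{-d}$ over the grid, $f(V)>h'/4\ge h$, and then $k\ge N_h$. Multiplying by $f(V)$ and taking expectations proves the lemma. ∎

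*Proof of Theorem 2.2.* **Step 1: The term $\epsilon_0$.** This is the classical bound. Take $g=0$, $\rho\asymp h_0$ and
$$
q_\sigma=1+\kappa\rho^s\sum_j\sigma_j\psi(z_j),\qquad\sigma_j=\pm1,
$$
where $\psi$ is $b$ times the first coordinate. Testing against signed sums of the $\psi(z_j)$ shows that $W_1(q_\sigma,q_{\sigma'})$ is $\gtrsim\rho^{s+d+1}$ times the Hamming distance. Neighboring sign vectors have $\chi^2$ divergence $O(\rho^{2s+d})=O(1/n)$. Assouad's lemma [19, Theorem 2.12] and (8), which holds for these examples too, give $\epsilon\gtrsim\rho^{s+1}\asymp\epsilon_0$.

This also settles all the claims for bounded $n$. From now on $n$ is large.

**Step 2: The term $\epsilon_1$.** Assume $mh_1^d\le c_2$ with $c_2$ small, and suppose that
$$
\epsilon\le\min\{\epsilon_1/C_1,\;c_1m^{-\max(\beta,s+1)/d}\}.
$$
By (2) and (11), some example has $\mathbb P(N_{h_1}\ge1)\ge c_0/2$. Since $nh_1^d\ge1$, Lemma 4.3 gives $\epsilon\gtrsim\mathcal E(h_1)=\epsilon_1$.

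So in all cases $\epsilon\gtrsim\min\{\epsilon_1,m^{-\beta/d},m^{-(s+1)/d}\}$. The middle entry can be dropped, because $h_1\le m^{-1/d}$ implies $\epsilon_1\le m^{-\beta/d}$.

**Step 3: The term $\epsilon_2$.** Let $s>1$, and put
$$
\gamma=mr_2^d=(m/m_*)^{(2d+4s)/Q}.
$$
If $\gamma\gtrsim1$, then $m\gtrsim m_*$ and $\epsilon_2\lesssim\epsilon_0$. We may thus assume that $\gamma$ is below a small constant, and also that $\epsilon\le\epsilon_2$.

Choose $\rho\in[r_2/2,r_2]$. By (2), $\omega\lesssim\gamma$. Put $h=C_2h_2=C_2\sqrt\gamma\,r_2$. Lemma 4.1 gives
$$
\mathbb EN_h\ge\mathbb E\Big[w\sum_{i\in\mathcal R}b(z(U_i))\Big(1-\frac{\rho^2|z(U_i)-z(V)|^2}{h^2}\Big)\Big]\ge c_0-C\gamma-\frac C{C_2^2}\ge\frac{c_0}2
$$
for $C_2$ large and $\gamma$ small. Moreover,
$$
mh^d=C_2^d\gamma^{1+d/2},\qquad \sqrt{nh^d}\ge\frac{h_2}{\epsilon_2}=\frac1{h_2r_2^{s-1}}\ge\frac1{r_2}\ge n^{2/Q}.
$$

It remains to truncate $N_h$. List the points in order of reading. There are $O(h^{-d})=O(n)$ balls of radius $2h$ such that every ball of radius $h$ lies in one of them. By Chernoff's bound and a union bound, with probability at least $1-n^{-2}$ each of these balls contains at most $C(th^d+\log n)$ of the first $t$ points, simultaneously for all $t\le n$. On this event $(N_h-C\log n)_+\le C\tau h^d$. Since $\sqrt{nh^d}\ge C\log n$ for large $n$,
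$$
\mathbb E\min\{N_h,\sqrt{nh^d}\}\ge c_0/2-Cmh^d-1/n .
$$
Now average Lemma 4.3 over the parameters. For small $\gamma$ it gives $\epsilon\gtrsim\mathcal E(C_2h_2)\asymp\epsilon_2$. ∎

### 4.5 Building the atlas and lifting to the manifold

**Lemma 4.4.** *There is a deterministic procedure that reads $J_1$ in order, makes $O(1)$ reads in expectation, and fails with probability $O(1/n)$. Whenever it does not fail, it returns an atlas satisfying (A1)–(A3).*

*Proof.* Let $r_0$ be a small constant. A *frame* at $o\in\mathcal M$ consists of points $y_1,\dots,y_d\in\mathcal M\cap B(o,r_0)$ such that the matrix with columns $(y_k-o)/r_0$ has least singular value at least $\frac14$. Each column lies within $Lr_0$ of $T_o\mathcal M$. So the span $E$ of the columns makes an angle $O(r_0)$ with $T_o\mathcal M$.

Given a center $o_a$ with a frame, let $\pi_a(y)$ be the orthogonal projection of $y-o_a$ on $E$, in orthonormal coordinates. Put
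$$
\mathcal M_a=\{y\in\mathcal M:|y-o_a|<20r_0,\ |\pi_ay|<10r_0\}.
$$
In the graph coordinates of Assumption 2.1, the derivative of $\pi_a$ is within $O(r_0)$ of a fixed isometry on the ball of radius $20r_0$. The inverse function theorem in $\mathbb R^d$ gives (A1). Then (A2) follows from $s\le\beta-1$ and
$$
q_a=(p_0\circ\Psi_a)\det(\nabla\Psi_a^\top\nabla\Psi_a)^{1/2},
$$
where the determinant is at least 1.

After each read, greedily select a maximal $r_0$-separated subset $\{o_a\}$ of the points read. It has $O(1)$ elements. Stop when, for every $a$, the read points contain a frame at $o_a$ (use the first one found), and every point of $B(0,3r_0)$ is within $r_0/4$ of the projection of a read point in $\mathcal M_a$.

Suppose the procedure has stopped. If $y\in\mathcal M$ is at distance less than $3r_0$ from a center, then by (A1) it is within $r_0/2$ of a read point. It is thus within $3r_0/2$ of a center. So the distance to the set of centers never takes a value in $(3r_0/2,3r_0)$. As $\mathcal M$ is connected, this distance is at most $3r_0/2$ everywhere, which gives (A3).

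The stopping rule is met once the read points are $cr_0$-dense in $\mathcal M$, for a small $c$. For this it suffices to hit $O(1)$ sets of probability $\gtrsim1$, which takes $O(1)$ draws in expectation. By Markov's inequality, the block runs out first with probability $O(1/n)$. ∎

From now on we condition on $J_1$ and assume that the atlas was built. It is the same in every run.

**Lemma 4.5.** *Let $\delta\le r_0$. Fix $x\in\mathcal M_a$ with $|u_a|\le6r_0$, and $v$ with $|v-u_a|\le\delta$. With $O(\delta^{-d})$ expected reads from $J_4$, one can compute $Y$ such that*
$$
\mathbb E|Y-\Psi_a(v)|\lesssim|v-u_a|\big(\delta^{\beta-1}+(n\delta^d)^{-1/2}\big).
$$

*Proof.* Let $P$ be a real polynomial of degree less than $\beta$, and let $\mathcal N$ be a $c$-dense subset of the unit ball. By equivalence of norms,
$$
\sup|\nabla P|\le C\sup|P|\le C\big(\max_{\mathcal N}|P|+c\sup|\nabla P|\big),
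$$
with suprema over the ball. For small $c$ this gives $\sup|\nabla P|\lesssim\max_{\mathcal N}|P|$. Taking inner products with unit vectors extends the bound to $\mathbb R^D$-valued polynomials, with the same constant.

Read $J_4$ in order, and keep the points of $\mathcal M_a$ whose projections lie in $B(u_a,\delta)$. Stop when these projections are $c\delta$-dense in that ball. It suffices to hit $O(1)$ sets of probability $\gtrsim\delta^d$, so the expected number of reads is $O(\delta^{-d})$.

Let $\widehat\Psi$ be a polynomial map of degree less than $\beta$ that minimizes $\max|\widehat\Psi(\pi_aX_i)-X_i|$ over the kept points. Return
$$
Y=x+\widehat\Psi(v)-\widehat\Psi(u_a).
$$
The Taylor polynomial of $\Psi_a$ at $u_a$ has residuals $O(\delta^\beta)$, so it differs from $\widehat\Psi$ by $O(\delta^\beta)$ at the nodes. The polynomial bound and Taylor's formula give $\|\nabla\widehat\Psi-\nabla\Psi_a\|\lesssim\delta^{\beta-1}$ on $B(u_a,\delta)$. Hence $|Y-\Psi_a(v)|\lesssim|v-u_a|\delta^{\beta-1}$.

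If the block runs out, return $x$, at a cost of at most $2|v-u_a|$. This has probability $\lesssim\min\{1,(n\delta^d)^{-1}\}\le(n\delta^d)^{-1/2}$. ∎

### 4.6 Bias and fluctuation of the ideal step

Let $K(x,\cdot)$ be the law of $\Psi_a(v)$ when $(a,v)\sim k_x[q]$. This is a probability measure on $\mathcal M$: for $s\le1$ we have $k_x=e_x$, and for $s>1$ we use (6).

**Lemma 4.6.** *The measure $p^*=|J_2|^{-1}\sum_{i\in J_2}K(X_i,\cdot)$ satisfies $\mathbb EW_1(p^*,p_0)\lesssim\mathcal B+\mathcal E(h)$.*

*Proof.* **Step 1: Bias.** Let $f$ be 1-Lipschitz, and extend $f_a=f\circ\Psi_a$ to a 2-Lipschitz function on $\mathbb R^d$. Since $k_x[q]$ has mass 1,
$$
\int f\,d(p_0K-p_0)=\int\sum_a\int k_x[q](a,v)\,\big(f_a(v)-f_a(u_a)\big)\,dv\,p_0(dx).
$$
The second term of (4) contributes zero, because $q_a(u)\bar\zeta(u)G_r(v-u)\bar\zeta(v)q_a(v)$ is symmetric in $u$ and $v$. The first term contributes $\sum_a\big(\int S\Phi_a-\Phi_a(0)\big)$, where
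$$
\Phi_a(y)=\int f_a(u+y)\mu_a(u)\,du,\qquad \mu_a(u)=\big(1-\eta\lambda_{\Psi_a(u)}[q]\big)\chi_a(\Psi_a(u))\,q_a(u).
$$

The function $\mu_a$ is supported in $B(0,3r_0)$, and $\|\mu_a\|_{C^s}\lesssim1$. To see this, note that $\lambda_x[q]$ is a sum over charts $a'$ of the functions $\bar\zeta\cdot(G_r*(\bar\zeta q_{a'}))$ evaluated at $\pi_{a'}x$. These are bounded in $C^s$, uniformly in $r$. Like the cutoffs defining $\chi_a$, they vanish within distance $4r_0$ of $\mathcal M\setminus\mathcal M_{a'}$, so extension by zero preserves their smoothness.

Since $\nabla\Phi_a(y)=\int\nabla f_a(u)\mu_a(u-y)\,du$, we get $\|\nabla\Phi_a\|_{C^s}\lesssim1$. If $s\le1$, the symmetry of $G$ gives $\int G_h\Phi_a-\Phi_a(0)=O(h^{s+1})$.

If $s>1$, put $\widetilde\Phi_a=G_h*\Phi_a-\Phi_a$. By symmetry,
$$
\widetilde\Phi_a(y)=\int\!\!\int_0^1(1-t)\,\nabla^2\Phi_a(y+ty')[y',y']\,G_h(y')\,dt\,dy',
$$
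so $\|\widetilde\Phi_a\|_{C^{s-1}}\lesssim h^2$. The moment conditions on $H$ then give
$$
\int S\Phi_a-\Phi_a(0)=\widetilde\Phi_a(0)-\int H_r\widetilde\Phi_a=O(h^2r^{s-1}).
$$
In both cases $W_1(p_0K,p_0)\lesssim\mathcal B$.

**Step 2: Fluctuation.** We use the standard multiscale argument. Put $\vartheta=p^*-p_0K$. The density of $K(x,\cdot)$ with respect to $p_0$ is $O(h^{-d})$. Independence and Cauchy–Schwarz give
$$
\mathbb E\|\vartheta\|_{\rm TV}\lesssim(nh^d)^{-1/2},\qquad \mathbb E\sum_{k=1}^N|\vartheta(E_k)|\lesssim\sqrt{N/n}
$$
for every fixed partition $E_1,\dots,E_N$ of $\mathcal M$.

Let $T_j$ be the nearest-point map to a maximal $2^{-j}$-separated subset of $\mathcal M$. By the bounds on ball masses, the pair $(T_j,T_{j-1})$ takes $O(2^{jd})$ values. Choose $j_0$ with $2^{-j_0}\asymp h$. For a 1-Lipschitz $f$ that vanishes somewhere on $\mathcal M$, write
$$
f=f\circ T_0+\sum_{j=1}^{j_0}(f\circ T_j-f\circ T_{j-1})+(f-f\circ T_{j_0}).
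$$
The $j$-th term is $O(2^{-j})$ and is constant on the cells of a partition that does not depend on $f$. The last term is $O(h)$. Since $d\ge3$,
$$
\mathbb EW_1(p^*,p_0K)\lesssim\sum_{j=0}^{j_0}2^{-j}2^{jd/2}n^{-1/2}+h(nh^d)^{-1/2}\lesssim\mathcal E(h).\qquad∎
$$

Step 2 also applies to the empirical measure, with $h=n^{-1/d}$ and the trivial bound on total variation. It shows that memorization has error $O(n^{-1/d})$, uniformly in $D$.

### 4.7 Simulating the long step with few reads

We use the following result of Huber [16, Theorem 1]. Given $C>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns i.i.d. $\operatorname{Bern}(p)$ coins into one $\operatorname{Bern}(Cp)$ coin whenever $Cp\le1-\varepsilon$. It does not know $p$, and it uses at most $9.5\,C/\varepsilon$ coins in expectation.

**Lemma 4.7.** *Suppose $|W|\le B$, $\mathbb E|W|\le M$ and $\mathbb EW\ge c>0$, where $B>2M$ and $B,M,c$ are known. A coin with success probability $\mathbb EW/(2M)$ can be generated from $O(B/c)$ independent copies of $W$ in expectation.*

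*Proof.* One copy of $W$ gives a coin with probability $\mathbb EW_+/B$, or one with probability $\mathbb EW_-/B$. Huber's algorithm turns these into coins with probabilities $t_\pm=\mathbb EW_\pm/(2M)\le\frac12$, at a cost of $O(B/M)$ copies each.

A fair mixture of the negated $t_+$ coin and the $t_-$ coin has probability $(1-t_++t_-)/2$. Apply Huber's algorithm to it with $C=2$ and $\varepsilon=c/(2M)$, and negate the result. This takes $O(M/c)$ mixed coins. Wald's identity gives the total cost. ∎

**Lemma 4.8.** *Fix $x\in\mathcal M$. Under the conditions of Theorem 2.3, Step 3 can be run with $O(\eta r^{-d})$ expected reads. Given the data, its result $(a,v)$ can be coupled with $(a^*,v^*)\sim k_x[q]$ so that, after averaging over $J_3$,*
$$
\mathbb E|\Psi_a(v)-\Psi_{a^*}(v^*)|\lesssim\eta r\big(r^s+(nr^d)^{-1/2}\big).
$$

*Proof.* There is nothing to prove if $s\le1$, so let $s>1$.

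**Step 1: A good event.** Let $\Xi$ be the supremum of $|\hat q-q|$ over the support of $\ell_x$. On this support, $\mathbb E\hat q_a=H_r*q_a=q_a+O(r^s)$. Every derivative of order at most $d$ of the function $y\mapsto(\hat q_a-\mathbb E\hat q_a)(u_a+ry)$ has variance $O(1/(nr^d))$ on the unit ball. By the Sobolev embedding on that ball, its squared supremum has mean $O(1/(nr^d))$. In particular,
$$
\mathbb E\,\Xi\lesssim r^s+(nr^d)^{-1/2}.
$$
Let $\mathcal G$ be the event that $\Xi\le1/(2L)$ and that the fraction of block $J_3$ within distance $3r$ of $x$ is at most twice its mean. For small $r$, Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\lesssim1/(nr^d)$.

**Step 2: Rejection sampling.** Propose $(a,v)$ from the known density proportional to $e_x+\ell_x$. Since $\tilde k_x$ is affine, the ratio $\tilde k_x[\hat q]/(e_x+\ell_x)$ at $(a,v)$ is the average over $i\in J_3$ of
$$
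W_i=\frac{\tilde k_x[\varphi^i](a,v)}{(e_x+\ell_x)(a,v)} .
$$
Each $W_i$ can be computed from one read. By (3), (5) and (A1),
$$
|W_i|\lesssim1+r^{-d}\mathbf 1\{|X_i-x|\le3r\}.
$$
On $\mathcal G$, the average of $|W_i|$ is therefore $O(1)$, and by (6) the average of $W_i$ is at least $1/(4L)$.

Draw indices from $J_3$ uniformly with replacement, and use the coin of Lemma 4.7 to accept or reject the proposal. On $\mathcal G$, each round costs $O(r^{-d})$ expected reads and accepts with probability $\gtrsim1$. The accepted pair has exactly the law $\tilde k_x[\hat q]/A$.

To ensure termination off $\mathcal G$, check $\mathcal G$ in the following weaker form once all of $J_3$ has been read: test the bounds $1/(2L)\le\hat q\le2\bar q$ on the support of $\ell_x$, and the bound $Cr^d$ on the fraction of nearby points. If one fails, stop with $v=u_a$ in any chart with $\chi_a(x)>0$. This rule never triggers on $\mathcal G$, and if the bounds hold the loop terminates almost surely.

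At most $n$ distinct points are ever read. The expected cost is thus $\lesssim A\eta\,(r^{-d}+n\,\mathbb P(\mathcal G^c))\lesssim\eta r^{-d}$.

**Step 3: Coupling.** On $\mathcal G$, the result of the step has law $k_x[\hat q]$. By (4) and $\int|S|\lesssim1$, this is within $O(\eta\,\Xi)$ of $k_x[q]$ in total variation. Off $\mathcal G$, the two laws still share the part $(1-A\eta)e_x$, so they are within $O(\eta)$. Both $\Psi_a(v)$ and $\Psi_{a^*}(v^*)$ lie within $2r$ of $x$. A maximal coupling gives the claim, since $\mathbb P(\mathcal G^c)\lesssim(nr^d)^{-1/2}$. ∎

### 4.8 Proof of the main results

*Proof of Theorem 2.3.* The bound on $\mathbb E\tau$ is the sum of the costs in Lemmas 4.4, 4.5 and 4.8. Failure of the atlas adds $O(1/n)\lesssim\mathcal E(h)$ to the error. When the atlas is built,
$$
\mathbb EW_1(\hat p,p_0)\le\mathbb E|Y-\Psi_a(v)|+\mathbb E|\Psi_a(v)-\Psi_{a^*}(v^*)|+\mathbb EW_1(p^*,p_0).
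$$
The triple $(x,a,v)$ is independent of block $J_4$, and $\mathbb E|v-u_a|\le h+A\eta r\lesssim h$. By Lemma 4.5, the first term is $\lesssim h\delta^{\beta-1}+\mathcal E(h)$. By Lemma 4.8, the second is $\lesssim\mathcal B+\mathcal E(r)\le\mathcal B+\mathcal E(h)$. Lemma 4.6 bounds the third. ∎

*Proof of Theorem 2.4.* **Lower bound.** By Theorem 2.2, it remains to show $R(n,m)\gtrsim\epsilon_1$.

If $mh_1^d\le c_2$, then $\epsilon_1\le m^{-\beta/d}\le m^{-(s+1)/d}$, and Theorem 2.2 applies. Otherwise (2) gives $\epsilon_1\lesssim h_1^\beta$. If $h_1\le h_0$, this is at most a constant times $h_0^{s+1}=\epsilon_0$. If $h_1>h_0$, then $\epsilon_1=\mathcal E(h_1)\le\epsilon_0$. So in the second case $\epsilon_1\lesssim\epsilon_0\lesssim R(n,m)$.

**Upper bound.** At $m=m_*$ the claimed rate has order $\epsilon_0$. Since $R$ is nonincreasing in $m$, we may assume $m\le m_*$. If $m$ is bounded by a constant, memorization has error $O(n^{-1/d})=O(\epsilon_1)$. Otherwise take a large constant $C_3$ and put
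$$
h=\min\{h_0,h_1,h_2\},\qquad r=C_3(h^2/m)^{\frac1{d+2}},\qquad \delta=C_3m^{-\frac1d}.
$$
Since $h\le h_0\le m^{-1/d}$, we have $C_3h\le r\le\delta$. Theorem 2.3 therefore applies once $m$ exceeds a constant. It gives $\mathbb E\tau\le CC_3^{-d}m\le m$.

Finally, $\mathcal E(h)=\max_i\epsilon_i$. By (2), $h\delta^{\beta-1}\lesssim\epsilon_1$. Also $\mathcal B\le\epsilon_0$ when $s\le1$, and $\mathcal B\lesssim h_2^2r_2^{s-1}=\epsilon_2$ when $s>1$. ∎

*Proof of Corollary 2.5.* The class with $(s,\beta)=(2,2)$ is contained in the class with $(s,\beta)=(1,2)$. Theorem 2.4 gives
$$
R(n,m)\lesssim\epsilon_1+n^{-2/(d+2)},\qquad\epsilon_1=n^{-1/d}m^{-(d-2)/d^2},
$$
and the first term dominates for $m\le n^{d/(d+2)}$.

The condition $m\le n^{d/(2d+2)}$ is equivalent to $\epsilon_1\le m^{-3/d}$. It also implies $mh_1^d=m^{1+2/d}/n\le n^{-d/(2d+2)}$. Theorem 2.2 then gives $R(n,m)\gtrsim\epsilon_1$ for large $n$, and the bound $R\gtrsim\epsilon_0$ covers bounded $n$.

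Solving $\epsilon_1=n^{-2/(d+4)}$ gives $m=n^{d(d-4)/((d-2)(d+4))}$. This is at most $n^{d/(2d+2)}$ exactly when $d\le8$. ∎

## References

[1] Y. Lyu, T. M. Nguyen, Y. Qian and X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508, 2025.

[2] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

[3] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 2022.

[4] R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 2023.

[5] I. Azangulov, G. Deligiannidis and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

[6] G. Fu, T. Suzuki, W. S. Lee and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.

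[7] C. Scarvelis, H. Sáez de Ocáriz Borde and J. Solomon. Closed-form diffusion models. arXiv:2310.12395, 2023.

[8] X. Shang, P. Sun, J. Lin and Z. Shen. Fast and scalable analytical diffusion. arXiv:2602.16498, 2026.

[9] P. Turner, J. Liu and P. Rigollet. A statistical perspective on coreset density estimation. arXiv:2011.04907, 2020.

[10] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[11] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang and V. D. Calhoun. Copying up to coincidence: sharp prices of novelty and privacy in generative sampling. arXiv:2612.11857, 2026.

[12] B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

[13] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[14] T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

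[15] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.

[16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016. arXiv:1308.1562.

[17] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
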